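\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A Short Proof of the Garg--Panagou Conditions for Fixed-time Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Garg and Panagou on fixed-time stability. The theorem provides a domain of attraction and a settling-time bound whenever a continuously differentiable, positive definite, proper function satisfies $\dot V\le-\alpha_1V^{1+1/\mu}-\alpha_2V^{1-1/\mu}+\delta_1V$, with $\alpha_1,\alpha_2>0$, $\mu>1$ and $\delta_1\in\mathbb R$. We treat arrival at the origin as blow-up of $V^{-1/\mu}$. In this variable, one quadratic inequality yields both the invariance of the domain and all the time bounds, with the original constants.
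\end{abstract}

\section{Introduction}
Many control tasks come with a deadline. Finite-time stability \cite{bhat} ensures that the equilibrium is reached, and fixed-time stability (FxTS) \cite{polyakov} bounds the time of arrival uniformly in the initial state. The usual certificate bounds the derivative of a Lyapunov function $V$ by two negative terms. For the exponents $1\pm\frac1\mu$, the authors in \cite{parsegov} obtained the first bound in \eqref{eq:T} below. Further global settling-time estimates are given in \cite{aldana}, and for inequalities with three terms in \cite{hu,chen}.

Motivated by input constraints, Garg and Panagou \cite[Theorem 1]{gp} allowed an additional term $\delta_1V$ of arbitrary size. When $\delta_1$ is large, the conclusion holds only on an explicit sublevel set of $V$. Their proof first determines where $\dot V<0$, by minimizing a convex function and locating roots. It then estimates an integral in the variable $V^{1/\mu}$. For large $\delta_1$, this takes a partial fraction expansion, a logarithmic bound, a monotonicity property of that bound (stated there without proof), and a limit in which two roots merge. The companion preprint \cite[Lemma 1 and Theorem 4]{gap} follows the same route as far as the logarithmic bound, and treats the double root separately.

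In this paper, we prove the full theorem without these steps. We use a multiple $w$ of the \emph{negative} power $V^{-1/\mu}$, for which the estimate needed at large $\delta_1$ becomes
\[
(w-c)(w-1/c)\ge(w-c)^2,\qquad w\ge c\ge1 .
\]
The right-hand side is a completed square, just as for small $\delta_1$, so one argument covers both regimes. The contribution is this reduction. Power substitutions and the bound on a blow-up time in Lemma \ref{lem} are classical, and the arctangent integral for small $\delta_1$ is the one in \cite{parsegov,gp}.

\section{Mathematical Preliminaries}
\noindent\textbf{Notations}: We keep the symbols of \cite{gp}. A function $V:\mathbb R^n\to\mathbb R$ is positive definite if $V(0)=0$ and $V>0$ elsewhere, and proper if its sublevel sets are compact.

The object of study is the system
\begin{equation}\label{eq:sys}
\dot x=f(x),
\end{equation}
with a continuous vector field $f:\mathbb R^n\to\mathbb R^n$ that vanishes at $0$. As in \cite{gp}, solutions are taken to exist and to be unique in forward time. In particular, a solution that reaches the origin stays there. We write $\dot V(x)=\nabla V(x)^Tf(x)$.

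The only tool we use is separation of variables, in the following standard form.

\begin{Lemma}\label{lem}
Let $g:[\ell,\infty)\to(0,\infty)$ be continuous. Suppose that $w\in C^1([0,\tau])$ satisfies $w(0)\ge\ell$, and $\dot w\ge g(w)$ whenever $w\ge\ell$. Then $w$ is increasing and $\tau<\int_\ell^\infty ds/g(s)$.
\end{Lemma}
\begin{proof}
If $w(t_1)<\ell$, then at the last $t_0<t_1$ with $w(t_0)=\ell$ we have $\dot w(t_0)\le0<g(\ell)$, a contradiction. So $\dot w\ge g(w)>0$ throughout. Integrating $1\le\dot w/g(w)$ gives $\tau\le\int_{w(0)}^{w(\tau)}ds/g(s)<\int_\ell^\infty ds/g(s)$.
\end{proof}

\section{Main results}
In this section, we state the theorem of \cite{gp} and prove it.

\vspace{2pt}
\noindent\textbf{FxTS conditions with a linear term}: The regimes are distinguished by the ratio $r\coloneqq\frac{\delta_1}{2\sqrt{\alpha_1\alpha_2}}$.

\begin{Theorem}[\cite{gp}]\label{thm}
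Fix $\alpha_1,\alpha_2>0$, $\delta_1\in\mathbb R$, $\mu>1$ and $0<k<1$. Suppose that $V\in C^1(\mathbb R^n)$ is positive definite and proper, and that
\begin{equation}\label{eq:V}
\dot V\le-\alpha_1V^{1+\frac1\mu}-\alpha_2V^{1-\frac1\mu}+\delta_1V
\end{equation}
on $\mathbb R^n\setminus\{0\}$. Define a neighborhood $D$ of the origin by $D=\mathbb R^n$ if $r<1$, and by
\begin{equation}\label{eq:D}
D=\Big\{x \;\Big|\; V(x)^{\frac1\mu}\le k\,\frac{\delta_1-\sqrt{\delta_1^2-4\alpha_1\alpha_2}}{2\alpha_1}\Big\}
\end{equation}
if $r\ge1$. Then every solution of \eqref{eq:sys} that starts in $D$ remains in $D$ for all $t\ge0$, and arrives at the origin at a time
\begin{equation}\label{eq:T}
T\le\begin{dcases}
\frac{\mu\pi}{2\sqrt{\alpha_1\alpha_2}}, & r\le0,\\
\frac{\mu}{\alpha_1k_1}\Big(\frac\pi2-\tan^{-1}k_2\Big), & 0\le r<1,\\
\frac{\mu k}{(1-k)\sqrt{\alpha_1\alpha_2}}, & r\ge1,
\end{dcases}
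\end{equation}
where $k_1=\frac{\sqrt{4\alpha_1\alpha_2-\delta_1^2}}{2\alpha_1}$ and $k_2=-\frac{\delta_1}{\sqrt{4\alpha_1\alpha_2-\delta_1^2}}$.
\end{Theorem}

\begin{proof}
We may assume $r\ge0$, since a negative $\delta_1$ can be replaced by $0$ in \eqref{eq:V}, and the first two bounds in \eqref{eq:T} agree at $r=0$. For $x\ne0$, put
\[
w\coloneqq\sqrt{\alpha_2/\alpha_1}\;V^{-\frac1\mu},\qquad
\lambda\coloneqq\sqrt{\alpha_1\alpha_2}/\mu .
\]
Multiplying \eqref{eq:V} by $\frac{dw}{dV}=-\frac{w}{\mu V}<0$ gives
\begin{equation}\label{eq:w}
\dot w\ge\lambda\,(w^2-2rw+1).
\end{equation}
Choose
\[
\begin{array}{llll}
c=r, & \nu=\sqrt{1-r^2}, & \ell=0 & (r<1),\\[2pt]
c=r+\sqrt{r^2-1}, & \nu=0, & \ell=c/k & (r\ge1).
\end{array}
\]
The bound on $V^{1/\mu}$ in \eqref{eq:D} equals $k\sqrt{\alpha_2/\alpha_1}/c$, because $1/c=r-\sqrt{r^2-1}$ for $r\ge1$. So, in both cases, a point $x\neq0$ lies in $D$ exactly when $w\ge\ell$. Moreover,
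\begin{equation}\label{eq:key}
w^2-2rw+1\ge(w-c)^2+\nu^2>0\quad\text{for } w\ge\ell .
\end{equation}
Indeed, for $r<1$ the two quadratics are equal and $\nu>0$. For $r\ge1$ the first one is $(w-c)(w-1/c)$, and $1/c\le c<w$.

Let $x(0)\in D\setminus\{0\}$. By \eqref{eq:w}, \eqref{eq:key} and Lemma \ref{lem}, on any interval $[0,\tau]$ on which $x\ne0$, the function $w$ increases, so that $x$ stays in $D$, and
\begin{equation}\label{eq:int}
\lambda\tau<\int_\ell^\infty\!\!\frac{ds}{(s-c)^2+\nu^2}=
\begin{cases}
\frac1\nu\big(\frac\pi2+\tan^{-1}\frac r\nu\big), & r<1,\\[3pt]
\frac{k}{(1-k)c}, & r\ge1 .
\end{cases}
\end{equation}
Hence $x$ reaches the origin at a time $T$ with $\lambda T$ at most this integral, and it stays there. This gives \eqref{eq:T}: for $r<1$ we have $\lambda\nu=\alpha_1k_1/\mu$ and $r/\nu=-k_2$, and for $r\ge1$ we have $c\ge1$.
\end{proof}

The proof shows that $V$ is nonincreasing along solutions in $D$, so the origin is also Lyapunov stable. Since $V$ is proper, the same fact rules out finite escape of $x$ from an initial state in $D$.

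\begin{Remark}
The sign of the exponent matters. The variable $m=1/w$, which up to scaling is the one in \cite{gp}, obeys $\dot m\le-\lambda(1/c-m)(c-m)$ for $r\ge1$. Replacing the farther root by the nearer one, as in \eqref{eq:key}, then gives only
\[
\lambda T\le\int_0^{k/c}\frac{dm}{(1/c-m)^2}=\frac{ck}{1-k},
\]
which misses \eqref{eq:T} by the factor $c$. In the variable $w$, the same step gains that factor: by \eqref{eq:int}, for $r\ge1$,
\begin{equation}\label{eq:better}
T\le\frac{1}{r+\sqrt{r^2-1}}\cdot\frac{\mu k}{(1-k)\sqrt{\alpha_1\alpha_2}} .
\end{equation}
\end{Remark}

\section{Tightness of the Bounds}
In this section, we measure what is lost in \eqref{eq:key} when $r\ge0$. This is not needed for the proof of Theorem \ref{thm}.

\vspace{2pt}
\noindent\textbf{A scalar example}: Take $1<p<\mu$, $V(x)=|x|^p$, and
\[
f(x)=\frac xp\Big(\delta_1-\alpha_1|x|^{p/\mu}-\alpha_2|x|^{-p/\mu}\Big),\qquad f(0)=0 .
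\]
This field is continuous, is smooth away from $0$, and points toward $0$ for small and for large $|x|$. Its solutions therefore exist and are unique in forward time. Equality holds in \eqref{eq:V}, hence in \eqref{eq:w}, so the supremum of the settling times over $D$ is
\[
T^\star=\frac1\lambda\int_\ell^\infty\frac{ds}{s^2-2rs+1}.
\]

For $0\le r\le1$, the two quadratics in \eqref{eq:key} coincide, so \eqref{eq:T} cannot be improved. For $r>1$, the value of $T^\star$ is the logarithmic bound of \cite{gap}, which is thus sharper than \eqref{eq:better}. In that case $s^2-2rs+1\le s^2$ for $s\ge\ell$, whence $T^\star\ge k/(\lambda c)$. So the bound \eqref{eq:better} exceeds the optimal one by a factor of at most $1/(1-k)$, uniformly in $r>1$.

\section{Conclusion}
We proved the FxTS theorem of \cite{gp} for its whole range of parameters by bounding the blow-up time of $V^{-1/\mu}$. Both the invariance of the domain and the settling-time bounds follow from the quadratic inequality \eqref{eq:key}.

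The argument uses the symmetry of the exponents $1\pm\frac1\mu$, which makes \eqref{eq:w} quadratic. It would be of interest to find an equally simple substitute for \eqref{eq:key} when the exponents are not symmetric.

\begin{thebibliography}{9}

\bibitem{bhat}
S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~38, no.~3, pp.~751--766, 2000.

\bibitem{polyakov}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, no.~8, pp.~2106--2110, 2012.

\bibitem{parsegov}
S.~Parsegov, A.~Polyakov, and P.~Shcherbakov, ``Nonlinear fixed-time control protocol for uniform allocation of agents on a segment,'' in \emph{51st IEEE Conference on Decision and Control}, 2012, pp.~7732--7737.

\bibitem{aldana}
R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, E.~Jim\'enez-Rodr\'iguez, J.~D. S\'anchez-Torres, and M.~Defoort, ``Enhancing the settling time estimation of a class of fixed-time stable systems,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~29, pp.~4135--4148, 2019.

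\bibitem{hu}
C.~Hu, H.~He, and H.~Jiang, ``Fixed/preassigned-time synchronization of complex networks via improving fixed-time stability,'' \emph{IEEE Transactions on Cybernetics}, vol.~51, no.~6, 2021.

\bibitem{chen}
J.~Chen and W.~Sun, ``Tighter settling-time bounds for fixed-time stable systems,'' \emph{Kybernetika}, vol.~62, no.~3, pp.~546--559, 2026.

\bibitem{gp}
K.~Garg and D.~Panagou, ``Characterization of domain of fixed-time stability under control input constraints,'' arXiv:2004.01540, 2020.

\bibitem{gap}
K.~Garg, E.~Arabi, and D.~Panagou, ``Fixed-time control under spatiotemporal and input constraints: A QP based approach,'' arXiv:1906.10091, 2019. Statement numbers refer to the version with this title.

\end{thebibliography}

\end{document}
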